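\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{How low can the count go? Limits of counting rules for variance identification in sparse factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the basic factor model with orthogonal factors, the idiosyncratic variances are generically identified if every $q$ columns of the loading matrix have at least $2q+1$ non-zero rows. We ask which other functions of $q$ can replace $2q+1$ in this 3579 counting rule, and we prove two lower bounds. First, no entry of the sequence $3,5,7,9,\ldots$ can be lowered unless an earlier entry is raised. Second, no rule of the form $q+o(q)$ is sufficient, however large its first entries are. Both bounds come from generalized lower triangular (GLT) patterns that are unidentified at every parameter value, even if the pattern is known. The second bound is sharp: for every $\eps>0$, requiring $(1+\eps)q$ rows gives generic variance identification, provided that each column has at least $2(1+1/\eps)(2+1/\eps)$ non-zero loadings. Over all sparsity patterns, this number of loadings is optimal to leading order as $\eps\to0$. Hence the asymptotic slopes of sufficient counting rules are exactly the numbers larger than one. The sufficient condition extends to overfitting models. For generic local identification under GLT structures, $2+2/\eps$ loadings per column are enough.
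\end{abstract}

\centerline{JEL classification: C38}

\section{Introduction}

Factor analysis represents the covariance matrix of $m$ measurements as $\Omega=\Lambda\Lambda^\top+\Sigma_0$, where $\Lambda$ is an $m\times r$ loading matrix and $\Sigma_0$ is diagonal. Before the loadings can be interpreted, one has to know that $\Omega$ determines $\Sigma_0$. This is the problem of variance identification, for which \citet{and-rub} gave their row deletion property as a sufficient condition.

For sparse loading matrices, the row deletion property can be read off the pattern of zeros. Building on \citet{sato}, \citet{fhl} showed that it holds for almost all loading matrices with a generalized lower triangular (GLT) pattern if every $q$ columns have at least $2q+1$ non-zero rows. This is the 3579 counting rule. \citet{hf} removed the GLT assumption and gave a polynomial-time test, and \citet{kp} proposed further algorithms. The rule is used to screen posterior draws in sparse Bayesian factor analysis, where every pattern that violates it is discarded.

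The rule is not necessary. It requires $m\ge 2r+1$, whereas a loading matrix without zeros is generically variance identified below the bound of \citet{led}, that is, with roughly $m=r+\sqrt{2r}$ measurements \citep{sha,btb}. Results for the full model do not transfer to sparse models, which lie in its null sets. For sparse models, \citet{dgps} give bounds on the model dimension and show that it can be smaller than the number of parameters. \citet{skpd} give graphical criteria that apply to some patterns with $m\le 2r$. These criteria compare loading matrices that share one known pattern, while variance identification also has to exclude competitors with any other pattern. To our knowledge, the literature leaves open where between $q+\sqrt{2q}$ and $2q+1$ the limit of counting rules lies.

In this paper we determine that limit in two senses. Entry by entry, the 3579 rule cannot be improved: it is the lexicographically smallest sufficient rule. Asymptotically, it can be improved by almost a factor of two and no further: a sufficient rule $f$ with $\limsup f(q)/q=\alpha$ exists if and only if $\alpha>1$. In particular, no version of the Ledermann bound with larger constants, such as $q+C\sqrt q+C$, is a sufficient counting rule. Even $q+Cq/\log\log(q+2)$ is insufficient for every $C$.

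The lower bounds are witnessed by GLT patterns for which identification breaks down at every parameter value, locally and within the given pattern. The matching sufficient condition is generic and global, holds against arbitrary competing loading matrices, and does not need a GLT structure. Its price is a minimum number of loadings per column, which depends on $\alpha$ but not on the size of the model.

Section~\ref{sec:role} defines counting rules and presents an example. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:upper} derives rules with slope close to one, including a version for overfitting models. Section~\ref{sec:ill} illustrates the results and Section~\ref{sec:conc} states what remains open. The longer proofs are collected in Appendix~\ref{app}.

\section{The role of counting rules in variance identification}\label{sec:role}

We work with the basic factor model, in which $r$ uncorrelated factors with unit variance generate the covariance matrix
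\begin{equation}\label{eq:model}
\Omega=\Lambda\Lambda^\top+\Sigma_0 ,
\end{equation}
with $\Sigma_0$ diagonal and positive definite. The $i$th row of $\Lambda$ is denoted by $\Lambda_{i,\bullet}$.

\paragraph*{Sparsity matrices.}
For a binary $m\times r$ matrix $\delta$, also called a pattern, let $\Theta_\delta$ be the set of real matrices with $\Lambda_{ij}\ne0$ exactly where $\delta_{ij}=1$. ``Almost all'' and ``generically'' refer to Lebesgue measure on the free parameters. For a set $J$ of columns, let
\[
R(J)=\{i:\delta_{ij}=1\text{ for some }j\in J\},\qquad m(J)=|R(J)|.
\]
The pivot row $l_j$ is the first non-zero row of column $j$. We call $\delta$ a GLT pattern if all columns are non-zero and $l_1<\dots<l_r$. Column permutations and sign changes affect neither the counts nor $\Omega$, so this covers the ordered and the unordered GLT structures of \citet{fhl}.

\begin{defn}[Variance identification]
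The pair $(\Lambda,\Sigma_0)$ is \emph{variance identified} if $\Omega=\beta\beta^\top+\Sigma$, with an arbitrary $m\times r$ matrix $\beta$ and a positive definite diagonal matrix $\Sigma$, implies $\Sigma=\Sigma_0$. It is \emph{locally variance identified} if this implication holds for all $\Sigma$ in a neighbourhood of $\Sigma_0$.
\end{defn}

\paragraph*{Counting rules.}
Like the 3579 rule, a general counting rule is a single sequence that is applied to models of all sizes.

\begin{defn}[Valid counting rule]
A \emph{counting rule} is a function $f:\{1,2,\ldots\}\to\R$. Its \emph{slope} is $\limsup_{q\to\infty}f(q)/q$. A pattern \emph{obeys} $f$ if $m(J)\ge f(|J|)$ for all non-empty sets $J$ of columns. The rule is \emph{valid} if, for every pattern $\delta$ that obeys it, almost all pairs $(\Lambda,\Sigma_0)$ with $\Lambda\in\Theta_\delta$ are variance identified.
\end{defn}

Our lower bounds establish more than the lack of validity.

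\begin{defn}[Failing counting rule]
A pattern $\delta$ is \emph{nowhere identified} if through every pair $(\Lambda,\Sigma_0)$ with $\Lambda\in\Theta_\delta$ there passes, at $t=0$, a continuous curve $(\Lambda_t,\Sigma_t)$ such that $\Lambda_t\in\Theta_\delta$, $\Sigma_t$ is diagonal and positive definite, $\Lambda_t\Lambda_t^\top+\Sigma_t=\Omega$, and $\Sigma_t\ne\Sigma_0$ for $t\neq0$. A counting rule \emph{fails} if it is obeyed by a nowhere identified GLT pattern.
\end{defn}

A failing rule cannot be rescued by restricting attention to GLT structures, by assuming that the pattern is known, or by settling for local identification.

\paragraph*{Two benchmarks.}
The 3579 rule $f(q)=2q+1$ is valid \citep{fhl,hf}. The other benchmark is the full pattern, where all $\delta_{ij}=1$. Write $n=m-r\ge0$. Almost all of its parameter values are variance identified if $n(n+1)/2>m$ \citep{btb}. Almost all are locally variance identified if $n(n+1)/2\ge m$, and almost none are if $n(n+1)/2<m$ \citep{sha}. Consequently, full patterns only rule out counts below roughly $q+\sqrt{2q}$.

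\paragraph*{An example.}
The full $8\times4$ pattern is generically variance identified, which suggests replacing $3,5,7,9$ by $3,5,7,8$. Consider, however,
\begin{equation}\label{eq:ex}
\delta^\top=\begin{pmatrix}
1&1&1&0&0&0&0&0\\
0&1&1&1&1&0&0&0\\
0&0&0&1&1&1&1&0\\
0&0&0&0&0&1&1&1
\end{pmatrix}.
\end{equation}
This GLT pattern obeys the counts $3,5,7,8$. Multiply $\Lambda_{21}$ and $\Lambda_{31}$ by a number close to one and divide $\Lambda_{11}$ by it. The only covariance that changes is $\Omega_{23}$. It can be restored by rescaling the upper and the lower half of the second column in opposite directions, which disturbs $\Omega_{45}$. The third column restores $\Omega_{45}$ and disturbs $\Omega_{67}$. The fourth column restores $\Omega_{67}$, and no further covariance is affected. All changes can therefore be absorbed by the idiosyncratic variances.

\section{Lower bounds through GLT structures}\label{sec:lower}

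\subsection{The 3579 rule cannot be lowered}

Example (\ref{eq:ex}) extends to any number of factors (see Appendix~\ref{app}).

\begin{thm}\label{thm:chain}
For every $r\ge1$ there is a nowhere identified $2r\times r$ GLT pattern with $m(\{1,\ldots,r\})=2r$ and $m(J)\ge2|J|+1$ for all other non-empty sets $J$.
\end{thm}

This pattern obeys every rule with $f(q)\le2q+1$ for $q<r$ and $f(r)\le2r$, which gives the following result.

\begin{cor}[Minimality of the 3579 rule]\label{cor:lex}
If an integer-valued counting rule differs from $3,5,7,9,\ldots$ and does not fail, then it is larger at the first position where the two differ. In particular, the 3579 rule is the lexicographically smallest valid integer-valued rule.
\end{cor}

\subsection{No counting rule has slope one}

Corollary~\ref{cor:lex} leaves room for rules that demand more from small sets of columns and less from large ones. To bound them, we use patterns in which every factor has one measurement of its own. Given non-empty sets $A_1,\ldots,A_r\subseteq\{1,\ldots,n\}$, let $\delta(A_1,\ldots,A_r)$ be the $(r+n)\times r$ pattern whose first $r$ rows form the identity matrix and whose $j$th column continues with the indicator vector of $A_j$. This is a GLT pattern with $l_j=j$, and
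\begin{equation}\label{eq:union}
m(J)=|J|+\Bigl|\bigcup_{j\in J}A_j\Bigr| .
\end{equation}
The next lemma compares the number of factors with the number of available covariances. It is a pointwise version, for these patterns, of the count behind the dimension bound of \citet[Theorem~2.9]{dgps}.

\begin{lem}\label{lem:pairs}
If fewer than $r$ two-element sets are contained in at least one $A_j$, then $\delta(A_1,\ldots,A_r)$ is nowhere identified.
\end{lem}

The task is to cover few pairs while keeping all unions in (\ref{eq:union}) large. We achieve this by combining $b$ measurements that load on every factor with a graph that has no short cycles.

\begin{thm}\label{thm:lower}
Let $b\ge1$ be an integer.
\begin{itemize}
\item[(a)] For every integer $g\ge5$ there is a nowhere identified GLT pattern with $b+3$ non-zero elements per column such that every non-empty set $J$ of $q$ columns satisfies
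\[
m(J)\ge\Bigl(1+\frac1{2b+1}\Bigr)q+b,
\qquad\text{and}\qquad
m(J)\ge\frac32\,q+b+1\quad\text{if }q<g .
\]
\item[(b)] If $f(q)\le\frac32q+b+1$ for all $q$ and the slope of $f$ is smaller than $1+1/(2b+1)$, then $f$ fails. In particular, every counting rule with slope at most one fails.
\item[(c)] The affine rule $f(q)=\bigl(1+\frac1{b+1}\bigr)q+b$ fails.
\end{itemize}
\end{thm}

The proofs of Lemma~\ref{lem:pairs} and Theorem~\ref{thm:lower} are given in Appendix~\ref{app}. The essential point in part~(a) is that $g$ can be chosen after $b$. The pattern can thus be adapted to a rule for which $f(q)/q$ approaches one arbitrarily slowly.

\section{Counting rules with slope close to one}\label{sec:upper}

\subsection{A sufficient condition for variance identification}

We now show that Theorem~\ref{thm:lower}(b) is the only restriction on the slope. The argument also covers exploratory factor analysis with $r+s$ fitted factors, so we state it for any degree of overfitting $s$. Let $d(J)$ denote the smallest number of non-zero elements in a column from $J$.

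\begin{thm}\label{thm:global}
Let $s\ge0$ be an integer and let $\delta$ be any $m\times r$ pattern. For a non-empty set $J$ of columns, write $q=|J|$, $p=m(J)$ and $n=p-q-s$. Assume that each such $J$ satisfies at least one of the following conditions:
\begin{itemize}
\item[(i)] $n>q$;
\item[(ii)] $n\ge1$ and $d(J)\,n(n+1)>2p(p+n-1)$.
\end{itemize}
Then the following holds for almost all $\Lambda\in\Theta_\delta$ and all $\Sigma_0$. If $\Omega=\beta\beta^\top+\Sigma$, with an arbitrary $m\times(r+s)$ matrix $\beta$ and a diagonal matrix $\Sigma$, then there is an orthogonal matrix $Q$ such that
\begin{equation}\label{eq:spur}
\beta Q=(\Lambda\;\;S),\qquad \Sigma=\Sigma_0-SS^\top ,
\end{equation}
where each of the $s$ columns of $S$ has at most one non-zero element. For $s=0$, the pair $(\Lambda,\Sigma_0)$ is variance identified.
\end{thm}

Condition (i) is the known count $2q+s+1$, which is the 3579 rule for $s=0$. Condition (ii) is a Ledermann bound weighted by the density $d(J)/p$. For the full pattern and $s=0$, it reads $n(n-1)/2\ge m$, which loses at most one factor against \citet{btb}. For sparse patterns, it leads to the following counting rules (see Appendix~\ref{app} for both proofs).

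\begin{cor}[The attainable slopes]\label{cor:slopes}
Let $\eps>0$ and $d_\eps=2(1+1/\eps)(2+1/\eps)$.
\begin{itemize}
\item[(a)] Condition (ii) holds whenever $d(J)\ge d_\eps$ and $m(J)\ge(1+\eps)(|J|+s)$. In particular, the rule
\begin{equation}\label{eq:rule}
f_{d,\eps}(q)=\max\{d,\,(1+\eps)q\}
\end{equation}
is valid for $d\ge d_\eps$.
\item[(b)] Let $\eps\le1$ and $n=\lfloor2/\eps\rfloor$. Then $f_{d,\eps}$ is not valid for $d\le n(n+1)/2+1$. Hence the smallest integer $d$ for which $f_{d,\eps}$ is valid equals $2/\eps^2+O(1/\eps)$ as $\eps\to0$.
\item[(c)] A valid counting rule with slope $\alpha\in\R$ exists if and only if $\alpha>1$. Moreover, every rule with $\liminf f(q)/q>1$ becomes valid once its first entry $f(1)$ is made large enough.
\end{itemize}
\end{cor}

There is no single best counting rule. Both $2q+1$ and $\max\{24,3q/2\}$ are valid, but their pointwise minimum fails by Theorem~\ref{thm:chain} with $r=12$. Theorem~\ref{thm:global} can combine the two kinds of condition because it also keeps track of $d(J)$.

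\paragraph*{Overfitting models.}
Representation (\ref{eq:spur}) says that all additional factors are spurious. \citet{ts} derived it from an extended row deletion property, which \citet{fhl} translated into the count $2q+s+1$. Unlike the 3579 rule, this count can be lowered without raising any entry when $s\ge10$. Its first entry then guarantees $d(J)\ge13$, and $d_\eps\le13$ holds for some $\eps<1$. For this $\eps$, Theorem~\ref{thm:global} and Corollary~\ref{cor:slopes}(a) allow all entries with $q\ge2$ to be replaced by $\min\{2q+s+1,(1+\eps)(q+s)\}$.

\subsection{Local identification under GLT structures}

If the pattern is GLT and only local identification is required, far fewer loadings per column are needed.

\begin{thm}\label{thm:local}
Let $d\ge3$ be an integer.
\begin{itemize}
\item[(a)] Let $\delta$ be a GLT pattern that obeys $f_{d,\eps}$ with $\eps=2/(d-2)$. Then $(\Lambda,\Sigma_0)$ is locally variance identified for almost all $\Lambda\in\Theta_\delta$ and all $\Sigma_0$.
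\item[(b)] The rule $f_{d,\eps}$ with $\eps=2/(d-1)$ fails.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app}. For a dense lower triangular pattern, $d=m-r+1$ and the condition in (a) is exactly the bound of \citet{sha}. Part~(a) also shows that the examples in Theorem~\ref{thm:lower}(a) have the best possible order: a nowhere identified GLT pattern with $b+3$ loadings per column must contain a set $J$ with $m(J)<(1+2/(b+1))|J|$.

The results can be summarized for affine rules, which are the closest relatives of $2q+1$. Such a rule with slope above one and integer intercept $b$ forces at least $b+2$ loadings per column. Theorem~\ref{thm:lower}(c), Theorem~\ref{thm:local}(a) and Corollary~\ref{cor:slopes}(a) therefore give the following.

\begin{cor}[Affine rules]\label{cor:affine}
Let $b\ge1$ be an integer, $\eps>0$ and $f(q)=(1+\eps)q+b$.
\begin{itemize}
\item[(a)] If $b\le1/\eps-1$, then $f$ fails.
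\item[(b)] If $b\ge2/\eps$, then every GLT pattern that obeys $f$ is generically locally variance identified.
\item[(c)] If $b\ge d_\eps-2$, then $f$ is valid.
\end{itemize}
\end{cor}

\subsection{Verifying the rules in practice}

For $\eps=1/w$ with an integer $w$, the condition in Corollary~\ref{cor:slopes}(a) can be checked in polynomial time by adapting the network of \citet{hf}. Join a source to each column with capacity $w+1$, each column to its non-zero rows with infinite capacity, and each row to a sink with capacity $w$. The cheapest cut that has exactly the columns $J$ on the side of the source has value $(w+1)(r-|J|)+w\,m(J)$. Giving the edge from the source to column $j$ infinite capacity enforces $j\in J$. Thus $r$ minimum cuts yield the minimum of $w\,m(J)-(w+1)|J|$ over all non-empty $J$, and this minimum has to be at least $(w+1)s$.

\section{Illustrative examples}\label{sec:ill}

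Table~\ref{tab} evaluates Corollary~\ref{cor:slopes} and Theorem~\ref{thm:local} for several slopes. In each row, the threshold for generic local identification under GLT structures is determined exactly.

\begin{table}[ht]
\caption{Behaviour of the rule $\max\{d,(1+\eps)q\}$ for integer $d$.}\label{tab}
\centering\medskip
\begin{tabular}{ccccc}
\hline
 &\multicolumn{2}{c}{All patterns, global}&\multicolumn{2}{c}{GLT patterns, local}\\
Slope $1+\eps$ & not valid & valid & fails & sufficient\\
\hline
$3/2$ & $d\le11$ & $d\ge24$ & $d\le5$ & $d\ge6$\\
$4/3$ & $d\le22$ & $d\ge40$ & $d\le7$ & $d\ge8$\\
$5/4$ & $d\le37$ & $d\ge60$ & $d\le9$ & $d\ge10$\\
$11/10$ & $d\le211$ & $d\ge264$ & $d\le21$ & $d\ge22$\\
\hline
\end{tabular}
\end{table}

For a concrete pattern, take $r=100$ and let column $j$ occupy 24 consecutive rows, starting at the pivot row $l_j=\lfloor3j/2\rfloor$. Then $m=173$, so the 3579 rule, which needs 201 rows, is violated. When the columns of a set $J$ are added from left to right, the first contributes 24 rows, each later one at least one new row, and any two successive later ones at least three. Hence
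\[
m(J)\ge24+\lfloor3(q-1)/2\rfloor\ge\tfrac32(q+14).
\]
Corollary~\ref{cor:slopes}(a) applies with $\eps=1/2$ and every $s\le14$. For almost all loadings with this pattern, the variances are identified, and in every representation of $\Omega$ with up to 114 factors the additional factors are spurious.

\section{Concluding remarks}\label{sec:conc}

The 3579 rule is the lexicographically smallest valid counting rule, so any saving on large sets of columns has to be paid for on small ones. Raising the first entry makes every slope above one attainable. Slope one is not attainable at any price, and in this sense the Ledermann bound has no counterpart among counting rules.

One quantitative question is not settled here. For affine rules, the intercept needed for generic local identification under GLT structures is of order $1/\eps$. For global identification, Corollary~\ref{cor:affine} only places it between the orders $1/\eps$ and $1/\eps^2$. The same gap remains for the rule (\ref{eq:rule}) if only GLT patterns are admitted, because the example behind Corollary~\ref{cor:slopes}(b) is a full pattern.

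\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{app}

To show that a pattern is nowhere identified, it is enough to find, through every $\Lambda\in\Theta_\delta$, a continuous curve $\Lambda_t$ in $\Theta_\delta$ such that $\Lambda\Lambda^\top-\Lambda_t\Lambda_t^\top$ is diagonal, and non-zero for $t\ne0$. Indeed, $\Sigma_t=\Sigma_0+\Lambda\Lambda^\top-\Lambda_t\Lambda_t^\top$ is then positive definite for small $|t|$.

\paragraph*{Proof of Theorem~\ref{thm:chain}.}
Split the $2r$ rows into the blocks $B_0=\{1\}$, $B_j=\{2j,2j+1\}$ for $1\le j<r$, and $B_r=\{2r\}$. Let column $j$ be non-zero exactly on $B_{j-1}\cup B_j$. The pivot rows $1,2,4,\ldots,2r-2$ are increasing, and no row is zero.

A maximal run of $q'$ consecutive columns in $J$ covers $q'+1$ blocks, and different runs cover different blocks. The run therefore contributes $2q'+2$ rows, less one for each of $B_0$ and $B_r$ that it covers. A single run covers both only if $J$ contains all columns. This proves the counts.

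Let $\Lambda\in\Theta_\delta$. Given positive numbers $\tau_1,\ldots,\tau_r$, divide the loadings of column $j$ in $B_{j-1}$ by $\sqrt{\tau_j}$ and multiply those in $B_j$ by $\sqrt{\tau_j}$. Rows from $B_{j-1}$ and $B_j$ share only column $j$, and rows from non-adjacent blocks share no column. Hence all covariances between different blocks are unchanged. For $1\le j<r$, put
\[
\eta_j=\Lambda_{2j,j}\Lambda_{2j+1,j},\qquad \gamma_j=\Lambda_{2j,j+1}\Lambda_{2j+1,j+1}\ne0 .
\]
The covariance within $B_j$ is unchanged if and only if $\tau_j\eta_j+\gamma_j/\tau_{j+1}=\eta_j+\gamma_j$. We therefore define
\[
\tau_1=1+t,\qquad \tau_{j+1}=\bigl(1+(1-\tau_j)\eta_j/\gamma_j\bigr)^{-1}.
\]
Near $t=0$, all $\tau_j$ are positive and continuous, and they equal one at $t=0$. The resulting curve $\Lambda_t$ preserves all off-diagonal elements of $\Lambda\Lambda^\top$, while the first diagonal element becomes $\Lambda_{11}^2/(1+t)$. \qed

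\paragraph*{Proof of Lemma~\ref{lem:pairs}.}
Let $\lambda_j\in\R^n$ consist of the last $n$ elements of column $j$. An off-diagonal element of $\sum_jc_j\lambda_j\lambda_j^\top$ can be non-zero only if its pair of indices lies in some $A_j$. Requiring this matrix to be diagonal thus imposes fewer than $r$ homogeneous linear equations on $c\in\R^r$. Choose a solution $c\ne0$. For small $|t|$, define $\Lambda_t$ by dividing $\Lambda_{jj}$ by $\sqrt{1+tc_j}$ and multiplying $\lambda_j$ by $\sqrt{1+tc_j}$.

The covariances among the first $r$ rows remain zero. The covariances $\Lambda_{jj}\lambda_j$ between row $j$ and the last $n$ rows are unchanged. The lower right block of $\Lambda\Lambda^\top$ changes by the diagonal matrix $t\sum_jc_j\lambda_j\lambda_j^\top$. Finally, the $j$th diagonal element changes whenever $tc_j\ne0$. \qed

\paragraph*{Proof of Theorem~\ref{thm:lower}.}
(a) For all integers $\Delta\ge3$ and $g\ge3$ there is a finite simple $\Delta$-regular graph without cycles of length less than $g$ \citep{es}. Take such a graph with $\Delta=2b+1$ and let $v$ be its number of vertices. Since $g\ge5$, there are $1+\Delta^2$ vertices within distance two of any given vertex, so $v>b(b-1)$.

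Let $W$ be a set of $b$ further elements. For each edge $e$, regarded as a set of two vertices, create two columns with $A_j=W\cup e$. Each column has $b+3$ non-zero elements, and $r=\Delta v$. The pairs contained in some $A_j$ are the pairs within $W$, the pairs formed by an element of $W$ and a vertex, and the edges. Since
\[
r-\Bigl(\binom b2+bv+\frac{\Delta v}2\Bigr)=\frac{v-b(b-1)}2>0,
\]
the pattern is nowhere identified by Lemma~\ref{lem:pairs}.

By (\ref{eq:union}), $m(J)=q+b+v(J)$, where $v(J)$ is the number of vertices covered by the edges belonging to $J$. Each column contains two vertices and each vertex lies in $2\Delta$ columns, so $v(J)\ge q/\Delta$. The number of distinct edges belonging to $J$ lies between $q/2$ and $q$. If $q<g$, these edges form a forest, so $v(J)\ge q/2+1$.

(b) By the assumption on the slope, there is an integer $g\ge5$ such that $f(q)\le(1+1/(2b+1))q$ for all $q\ge g$. The pattern from (a) obeys $f$, by the first inequality for $q\ge g$ and by the second for $q<g$. If $f$ is any rule with slope at most one, then $f(q)-3q/2$ is bounded above, so both assumptions hold for a sufficiently large $b$.

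(c) Take a set $W$ of size $b$ and $v=\binom b2+1$ further elements. For each further element $a$, create $b+1$ columns with $A_j=W\cup\{a\}$. Then $r=(b+1)v$, while the number of covered pairs is $\binom b2+bv=r-1$. Lemma~\ref{lem:pairs} applies, and (\ref{eq:union}) gives $m(J)\ge q+b+q/(b+1)$. \qed

\paragraph*{A property of generic loading matrices.}
In the remaining proofs, we call $\Lambda\in\Theta_\delta$ \emph{generic} if its non-zero elements are algebraically independent over $\Q$. Almost all $\Lambda$ are generic, since there are only countably many polynomials with rational coefficients. For a set $T$ of rows, define
\[
P_T=\{y\in\R^r:\Lambda_{i,\bullet}\,y=0\text{ for all }i\notin T\}.
\]
The \emph{support} of $P_T$ is the set of all $j$ such that $y_j\ne0$ for some $y\in P_T$.

\begin{lem}\label{lem:support}
Let $\Lambda$ be generic, let $P_T\ne\{0\}$, and let $J$ be the support of $P_T$. Then
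\[
\dim P_T\le|J|\qquad\text{and}\qquad |T|-\dim P_T\ge m(J)-|J| .
\]
\end{lem}

\begin{proof}
The first inequality is clear. Let $L$ be the submatrix of $\Lambda$ with rows $R(J)\setminus T$ and columns $J$. Its kernel is $P_T$, restricted to the coordinates in $J$, and none of its rows is zero.

We claim that the rows of $L$ are linearly independent. Otherwise, some row $i$ can be removed without changing the kernel. The kernel then has a basis with elements in the field generated by the other rows. Row $i$ is orthogonal to this basis, and its non-zero elements are algebraically independent over that field. Hence every basis vector vanishes at all non-zero positions of row $i$, which contradicts the definition of $J$.

It follows that $|R(J)\setminus T|=|J|-\dim P_T$. Since $|T|\ge m(J)-|R(J)\setminus T|$, the second inequality follows.
\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:global}.}
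As in the full model \citep{btb}, the idea is to compare the number of constraints that a second decomposition places on $\Lambda$ with the number of variances that it changes. Here the constraints are collected one row at a time, in a greedily chosen order.

Let $\Lambda$ be generic and put
\[
D=\Sigma_0-\Sigma,\qquad M=\beta\beta^\top=\Lambda\Lambda^\top+D,\qquad T=\{i:D_{ii}\ne0\}.
\]
Let $\rho=\dim P_T$, $Y=\Lambda^\top(\ker M)$ and $k=\dim Y$.

\emph{Step 1: the rank of $M$.} For $x\in\ker M$ and $y=\Lambda^\top x$, we have
\begin{equation}\label{eq:null}
\Lambda_{i,\bullet}\,y=-D_{ii}x_i,\qquad i=1,\ldots,m .
\end{equation}
Hence $Y\subseteq P_T$ and $k\le\rho$. The kernel of $\Lambda^\top$ on $\ker M$ consists of the vectors $x$ that satisfy $\Lambda^\top x=0$ and vanish on $T$. The rows of $\Lambda$ outside $T$ have rank $r-\rho$, so this kernel has dimension $m-|T|-(r-\rho)$. Therefore
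\begin{equation}\label{eq:rank}
r+s\ge\rk M=r+|T|-\rho-k .
\end{equation}

Suppose first that $\rho=0$. Then $k=0$ and $|T|\le s$, and the rows outside $T$ span $\R^r$. For $i\in T$ there is consequently a vector $x$ with $\Lambda^\top x=0$ and $x_i=1$ that vanishes on $T\setminus\{i\}$. This gives $D_{ii}=x^\top Mx\ge0$. Let $S$ consist of the columns $\sqrt{D_{ii}}\,e_i$, $i\in T$, and $s-|T|$ zero columns, where $e_i$ is the $i$th unit vector. Then $\beta\beta^\top=(\Lambda\;S)(\Lambda\;S)^\top$. Since $\beta$ and $(\Lambda\;S)$ have the same size, (\ref{eq:spur}) follows.

It remains to exclude $\rho>0$. In that case, let $J$ be the support of $P_T$, and let $q,p,n$ be as in the theorem. Lemma~\ref{lem:support} and (\ref{eq:rank}) give
\begin{equation}\label{eq:nkq}
n\le|T|-\rho-s\le k\le\rho\le q .
\end{equation}
Thus $J$ violates (i) and must satisfy (ii). In particular, $1\le n\le k\le q<p$.

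\emph{Step 2: the effect of adding one row.} For a set $A$ of rows, define
\[
K(A)=\{x\in\ker M:x_i=0\text{ for all }i\notin A\},\qquad Y(A)=\Lambda^\top K(A).
\]
Let $F(A)$ be the field generated over $\Q$ by the numbers $\Lambda_{ij}$ and $D_{ii}$ with $i\in A$, and let $\trdeg F(A)$ be its transcendence degree over $\Q$. Because $M$ is positive semidefinite, a vector $x$ that vanishes outside $A$ lies in $\ker M$ if and only if $M_{AA}x_A=0$. Hence $K(A)$ and $Y(A)$ have bases with elements in $F(A)$.

Let $C_i=\{j:\delta_{ij}=1\}$, and let $a_i(A)$ be the dimension of the projection of $Y(A)$ onto the coordinates in $C_i$. This number is non-decreasing in $A$. For $i\notin A$ and $A'=A\cup\{i\}$, we claim that
\begin{equation}\label{eq:step}
\trdeg F(A')-\trdeg F(A)\le|C_i|+1-a_i(A') .
\end{equation}
By (\ref{eq:null}), row $i$ is orthogonal to $Y(A)$. Its $|C_i|$ non-zero elements therefore satisfy $a_i(A)$ independent linear equations over $F(A)$. Adjoining them to $F(A)$ gives a field $F'$ whose transcendence degree is larger by at most $|C_i|-a_i(A)$.

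If $K(A')=K(A)$, then $a_i(A')=a_i(A)$. Adjoining $D_{ii}$ raises the degree by at most one, and (\ref{eq:step}) follows.

Otherwise, $\dim K(A')=\dim K(A)+1$, so $a_i(A')\le a_i(A)+1$. Take $x\in K(A')$ with $x_i=1$. Then
\[
M_{AA}x_A=-M_{Ai},\qquad M_{ii}=-M_{iA}x_A .
\]
The first system has coefficients in $F'$ and hence has a solution over $F'$. The product $M_{iA}x_A$ is the same for all solutions, because $M_{Ai}$ lies in the column space of the symmetric matrix $M_{AA}$. Thus $M_{ii}\in F'$ and $D_{ii}\in F'$. So $F(A')=F'$, and (\ref{eq:step}) follows again.

\emph{Step 3: removing rows greedily.} Let $A_0$ consist of the rows in $R(J)$ and all rows outside $T$. If $i\in T\setminus R(J)$, then the left-hand side of (\ref{eq:null}) vanishes, so $x_i=0$. Hence $K(A_0)=\ker M$ and $Y(A_0)=Y$.

For $h=1,\ldots,k$, choose a row $i_h\in R(J)\cap A_{h-1}$ that maximizes $a_i(A_{h-1})$. Denote the maximum by $g_h$ and put $A_h=A_{h-1}\setminus\{i_h\}$. This is possible since $k<p$. At most $p-k$ of the numbers $D_{ii}$ with $i\in A_k$ are non-zero. Genericity of $\Lambda$ and $k$ applications of (\ref{eq:step}) give
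\[
\sum_{i\in A_0}|C_i|\le\trdeg F(A_0)\le\sum_{i\in A_k}|C_i|+(p-k)+\sum_{h=1}^k\bigl(|C_{i_h}|+1-g_h\bigr),
\]
that is,
\begin{equation}\label{eq:budget}
g_1+\dots+g_k\le p .
\end{equation}

\emph{Step 4: a lower bound for the $g_h$.} Each removal lowers the dimension by at most one, so $\dim Y(A_{h-1})\ge k-h+1$. There is thus a set $J_h\subseteq J$ of $k-h+1$ coordinates onto which $Y(A_{h-1})$ projects surjectively. Consequently $a_i(A_{h-1})\ge|C_i\cap J_h|$ for every row $i$, and
\[
d(J)(k-h+1)\le\sum_{i\in R(J)}|C_i\cap J_h|\le\sum_{i\in R(J)}a_i(A_{h-1})\le\sum_{h'<h}g_{h'}+(p-h+1)g_h .
\]
The last inequality uses monotonicity for the $h-1$ rows already removed and the choice of $i_h$ for the others. Sum over $h=1,\ldots,k$. On the right, $g_h$ receives the coefficient $(k-h)+(p-h+1)\le p+k-1$. With (\ref{eq:budget}), we obtain
\[
d(J)\,k(k+1)\le2p(p+k-1).
\]
The ratio $k(k+1)/(p+k-1)$ increases with $k\ge1$, and $k\ge n\ge1$. Hence $d(J)\,n(n+1)\le2p(p+n-1)$, which contradicts (ii). \qed

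\paragraph*{Proof of Corollary~\ref{cor:slopes}.}
(a) The assumption gives $n=p-(q+s)\ge p\,\eps/(1+\eps)>0$. Thus $n\ge1$ and $p/n\le1+1/\eps$, so that
\[
2p(p+n-1)<2n^2\,\frac pn\Bigl(\frac pn+1\Bigr)\le d_\eps n^2<d(J)\,n(n+1).
\]
Validity of $f_{d,\eps}$ follows from Theorem~\ref{thm:global} with $s=0$.

(b) Take the full pattern with $r=n(n-1)/2+1$ and $m=r+n=n(n+1)/2+1$. Since $\eps n\le2$, we have $\eps r\le n-1+\eps\le n$. The pattern therefore obeys $f_{d,\eps}$ for $d\le m$. As $n(n+1)/2<m$, almost none of its parameter values are variance identified \citep{sha}. Both $m$ and $d_\eps$ equal $2/\eps^2+O(1/\eps)$.

(c) The first statement follows from (a) and Theorem~\ref{thm:lower}(b). For the second, choose $\eps>0$ and $q_0\ge2$ such that $f(q)\ge(1+\eps)q$ for $q\ge q_0$. If $f(1)\ge\max\{d_\eps,(1+\eps)q_0\}$, then every pattern that obeys $f$ also obeys $f_{d_\eps,\eps}$, because $m(J)\ge f(1)$ for all non-empty $J$. \qed

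\paragraph*{Proof of Theorem~\ref{thm:local}.}
(a) Let $\Lambda$ be generic. Its pivot rows form a non-singular triangular matrix, so $\rk\Lambda=r$. Put $n=m-r$, and let $U$ be an $m\times n$ matrix over the field $\Q(\Lambda)$ whose columns form a basis of $\ker\Lambda^\top$. Denote its rows by $u_1^\top,\ldots,u_m^\top$.

\emph{Step 1: reduction to linear independence.} It suffices to show that the matrices $u_iu_i^\top$ are linearly independent. This is the classical condition for local identification \citep{and-rub,sha}, and we recall the argument. Let $D$ be a small diagonal matrix with $\rk(\Lambda\Lambda^\top+D)\le r$. The upper left $r\times r$ block of $(\Lambda\;U)^\top(\Lambda\Lambda^\top+D)(\Lambda\;U)$ is close to the non-singular matrix $(\Lambda^\top\Lambda)^2$. Its Schur complement must vanish, which gives
\[
\sum_iD_{ii}u_iu_i^\top=U^\top DU=O(\|D\|^2).
\]
Under linear independence, this forces $D=0$ if $D$ is small enough.

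\emph{Step 2: dimensions of spans.} For a set $A$ of rows, the linear relations among the $u_i$ with $i\in A$ are the vectors in $\ker U^\top$ that vanish outside $A$. These are the vectors $\Lambda y$ with $y\in P_A$. Hence
\begin{equation}\label{eq:span}
\dim\spn\{u_i:i\in A\}=|A|-\dim P_A .
\end{equation}
Every non-empty set $J$ of columns satisfies $m(J)\ge|J|+d-1$, because its last column has at least $d$ non-zero rows and the other $|J|-1$ pivot rows lie above them. For $A=R(\{j\})$, the space $P_A$ contains the $j$th unit vector. Lemma~\ref{lem:support} and (\ref{eq:span}) therefore show that
\begin{equation}\label{eq:V}
V_j=\spn\{u_i:\delta_{ij}=1\}\quad\text{satisfies}\quad\dim V_j\ge d-1 .
\end{equation}

\emph{Step 3: a minimal dependence.} Suppose that the $u_iu_i^\top$ are dependent, and let $T$ index a minimal dependent subset. Then $U^\top DU=0$ for a diagonal matrix $D$ over $\Q(\Lambda)$ with $D_{ii}\ne0$ exactly for $i\in T$. The space $\mathcal S=\spn\{u_iu_i^\top:i\in T\}$ has dimension $|T|-1$.

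The columns of $DU$ lie in $\ker U^\top$, so
\begin{equation}\label{eq:DU}
DU=\Lambda X
\end{equation}
for an $r\times n$ matrix $X$ with rows $x_1^\top,\ldots,x_r^\top$. Put $k=\rk X=\rk DU$ and $\rho=\dim P_T$. By (\ref{eq:span}), $|T|=k+\rho$. The columns of $X$ lie in $P_T$, so $k\le\rho$ and hence $\rho>0$. Let $J$ be the support of $P_T$. Lemma~\ref{lem:support} and the counting rule give $k\ge m(J)-|J|\ge2|J|/(d-2)$ and $\rho\le|J|$. Consequently,
\begin{equation}\label{eq:upperS}
\dim\mathcal S=k+\rho-1<k+\frac{k(d-2)}2 .
\end{equation}

\emph{Step 4: further elements of $\mathcal S$.} We differentiate the dependence, as in arguments based on Terracini's lemma. Since $\Lambda$ is generic, $U^\top\Lambda=0$ and $U^\top DU=0$ are identities between rational functions of the loadings. Let a dot denote the derivative with respect to $\Lambda_{ij}$, where $\delta_{ij}=1$. The first identity and (\ref{eq:DU}) give
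\[
\dot U^\top DU=\dot U^\top\Lambda X=-U^\top\dot\Lambda X=-u_ix_j^\top .
\]
The second identity then gives $u_ix_j^\top+x_ju_i^\top=U^\top\dot DU$. This matrix belongs to $\mathcal S$, because $\dot D$ is diagonal and vanishes outside $T$.

From now on, regard vectors in $\R^n$ as linear forms and symmetric matrices as quadratic forms. We have shown that $\mathcal S$ contains the squares $u_i^2$ for $i\in T$ and all products $x_jv$ with $v\in V_j$.

\emph{Step 5: counting leading monomials.} Let $j_1<\dots<j_k$ be the indices $j$ for which $x_j$ is not in the span of $x_1,\ldots,x_{j-1}$. Put $z_a=x_{j_a}$ for $a\le k$ and extend these forms to a basis $z_1,\ldots,z_n$. Use them as variables, with a monomial order in which $z_1<\dots<z_n$. The dimension of a space of forms equals the number of distinct leading monomials of its non-zero elements.

Fix $a\le k$ and let $i$ be the pivot row of column $j_a$. By the GLT structure, $\Lambda_{ij}=0$ for $j>j_a$. Row $i$ of (\ref{eq:DU}) therefore expresses $D_{ii}u_i$ as $\Lambda_{i,j_a}z_a$ plus a combination of $z_1,\ldots,z_{a-1}$. Thus $i\in T$, and $u_i^2\in\mathcal S$ has leading monomial $z_a^2$.

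By (\ref{eq:V}), at least $d-2$ variables $z_c$ with $c\ne a$ occur as leading monomials in $V_{j_a}$. By Step~4, each corresponding product $z_az_c$ is a leading monomial in $\mathcal S$. Any such product is obtained for at most two values of $a$. Together with the $k$ squares, this gives
\[
\dim\mathcal S\ge k+\frac{k(d-2)}2 ,
\]
which contradicts (\ref{eq:upperS}). This proves part~(a).

(b) Put $n=d-1$ and $r=\binom n2+1$, and let $A_j=\{1,\ldots,n\}$ for all $j$. The pattern $\delta(A_1,\ldots,A_r)$ is nowhere identified by Lemma~\ref{lem:pairs}, and $m(J)=|J|+n\ge d$ for all non-empty $J$. Since $n\ge2$, we have $|J|\le r\le n^2/2$. Hence $m(J)\ge(1+2/n)|J|$, so the pattern obeys $f_{d,\eps}$ with $\eps=2/(d-1)$. \qed

\end{document}
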